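# Delta-convexity of spectral operators and application to SDCMPCC and rank optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global second-order behaviour of the nonsmooth matrix mappings behind semidefinite cone complementarity (SDCC) constraints. We first prove that a spectral operator of symmetric or rectangular matrices is delta-convex (DC) if and only if the vector mapping generating it is, and we give an explicit convex control function. We then determine the cost of passing from vectors to matrices. For the projection onto the $n\times n$ positive semidefinite cone it has exact order $\sqrt n$, and no DC description of the SDCC set with a Lipschitz error bound can do better. The Löwner operators whose cost is independent of $n$ are characterized by an inequality between divided differences. As applications, strongly regular matrix complementarity problems have DC solution mappings, and the solution path of a rank surrogate problem has a velocity of bounded variation.

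## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with its cones $\mathbb S^n_+$ and $\mathbb S^n_-$ of positive and negative semidefinite matrices. The SDCC set is
$$\Omega:=\{(X,Y)\in\mathbb S^n_+\times\mathbb S^n_-\mid \langle X,Y\rangle=0\}.$$
For a closed convex cone $K$, a mathematical program with SDCC constraints (SDCMPCC) has the form
$$\min_x\{\varphi(x)\ \ {\rm s.t.}\ \ h(x)\in K,\ (\theta(x),\zeta(x))\in\Omega\}.\tag{1}$$
Write $\Pi$ for the projection onto $\mathbb S^n_+$. The mapping $Z\mapsto(\Pi(Z),Z-\Pi(Z))$ parametrizes $\Omega$, so the curvature of $\Omega$ is governed by that of $\Pi$.

The first-order theory of (1) is due to Ding et al. [9] and Wu et al. [23]. Liu and Pan [16] computed the second-order tangent set to $\Omega$ from the second-order directional derivative of $\Pi$, building on [25]. Their work leaves two difficulties. First, the formulas are pointwise and contain reciprocals of eigenvalue gaps. They are unbounded near a multiple zero eigenvalue and do not say how much curvature can accumulate along a path. Second, the sufficient condition in [16, Theorem 5.2] relies on a directional error bound for the description of $\Omega$ by the two cones and the inequality $\langle X,Y\rangle\ge0$. The full error bound, raised there as a possibility, fails whenever $X$ and $Y$ are both singular (Remark 4.1).

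For vector complementarity, piecewise linearity gives both a bound on the curvature and an exact penalty [17]. But $\Pi$ is not even piecewise smooth: on traceless $2\times2$ matrices, ${\rm tr}\,\Pi$ is a Euclidean norm. One therefore wants a global second-order property that does survive the passage to matrices. It is known that Lipschitz continuity, differentiability and semismoothness pass from a vector mapping to its spectral operator [3, 7, 8, 21]. Pointwise second-order properties were transferred to Löwner operators in [25] and to scalar spectral functions in [6, 14, 18], and the recent paper [1] proceeds stratum by stratum. These results do not bound curvature across changes of rank.

In this paper we show that delta-convexity is such a property.

- A spectral operator is DC exactly when its generating mapping is (Theorem 3.1). No separability, smoothness or semialgebraicity is assumed.
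- The projection $\Pi$ is controlled by an explicit norm that is at most $6\sqrt n$ times the nuclear norm (Theorem 4.1). In particular,
$$\int_{\mathbb R}\|\Pi''(A+tB;B,0)\|_F\,dt\le12\sqrt n\,\|B\|_*\qquad\forall A,B\in\mathbb S^n.\tag{2}$$
The order $\sqrt n$ of the control is necessary along a single line (Example 4.1). It is also necessary for every DC description of $\Omega$ with an error bound (Theorem 4.2).
- A Löwner operator has controls of size independent of $n$ exactly when a scalar inequality holds (Theorem 5.1). The condition $f''\in L\sqrt{\log L}$ suffices, and the exponent $1/2$ is sharp.

Section 6 applies these results to solution mappings, to problem (1) and to rank optimization.

For scalar spectral functions, the transfer of delta-convexity follows at once from that of convexity [13]. This argument does not reach operators, whose values involve eigenvectors. DC matrix-valued mappings were studied in optimization by Dolgopolik [10], but we know of no earlier transfer theorem for them. We rely on the DC calculus of Hartman [11] and of Veselý and Zajíček [22]. Differentiation along group orbits is a standard device, and formula (8) below is, for symmetric matrices, that of Lewis and Sendov [14]. Spectra in geometric progression, used in our lower bounds, are familiar from work on the Lipschitz constant of the matrix absolute value [5, 12].

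## 2 Notation and preliminaries

All spaces are finite dimensional and Euclidean. For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, $E_{ij}$ is a matrix unit, and $[A,B]:=AB-BA$. The first and second divided differences of a scalar function $f$ are $f^{[1]}$ and $f^{[2]}$. When $\lambda\in\mathbb R^n$ is fixed, we write $f^{[1]}_{ij}:=f^{[1]}(\lambda_i,\lambda_j)$ and $f^{[2]}_{ijk}:=f^{[2]}(\lambda_i,\lambda_j,\lambda_k)$.

For an open interval $J$, let $\mathbb S^n_J$ be the open convex set of symmetric matrices with spectrum in $J$. The Löwner operator of $f:J\to\mathbb R$ is
$$\mathscr F(P\,{\rm Diag}(\lambda)P^{\mathbb T}):=P\,{\rm Diag}(f(\lambda_1),\dots,f(\lambda_n))P^{\mathbb T}\qquad(P\text{ orthogonal}).$$
If $f$ is smooth near the diagonal entries of $\Lambda={\rm Diag}(\lambda)$, the Daleckii–Krein formula [2, Chapter V] gives
$$[\mathscr F''(\Lambda)(H,H)]_{ik}=2\sum_jf^{[2]}_{ijk}H_{ij}H_{jk}.\tag{3}$$

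**Definition 2.1** (see [22]). Let $G$ be a mapping on an open convex set. A finite convex function $\phi$ *controls* $G$ if $\langle y,G(\cdot)\rangle+\phi$ is convex whenever $\|y\|\le1$. We call $G$ *DC* if it has a control function, and *locally DC* if it is DC on a ball around each point.

A mapping is DC if and only if each of its coordinates is a difference of convex functions. The control property says that, for all $x,x'$ and $\alpha\in[0,1]$,
$$\|\alpha G(x)+(1-\alpha)G(x')-G(x_\alpha)\|\le\alpha\phi(x)+(1-\alpha)\phi(x')-\phi(x_\alpha),\tag{4}$$
where $x_\alpha=\alpha x+(1-\alpha)x'$. For $C^2$ data it is equivalent to $\|G''(x)(d,d)\|\le\phi''(x)(d,d)$ for all $x,d$.

**Lemma 2.1** (see [11, 22]).

(i) DC mappings are locally Lipschitz. Continuous piecewise affine mappings and $C^{1,1}$ mappings are locally DC.

(ii) Compositions of locally DC mappings are locally DC. A locally DC mapping on an open convex set is DC.

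(iii) If a bijection between open sets is locally DC and has a locally Lipschitz inverse, then the inverse is locally DC.

Next we recall spectral operators from [7]. Let $\mathbb M$ be a finite product of spaces $\mathbb S^m$ and $\mathbb R^{m\times n}$ with $m\le n$, where the sizes may vary between blocks. Scalar variables are blocks $\mathbb S^1$. Let $\mathbb D\subseteq\mathbb M$ consist of the elements whose blocks are diagonal. The group $\mathcal O$ acts blockwise by $Z\mapsto PZP^{\mathbb T}$ on symmetric blocks and by $Z\mapsto PZQ^{\mathbb T}$ on rectangular ones, with $P,Q$ orthogonal. Let $\kappa(Z)\in\mathbb D$ collect the ordered eigenvalues and singular values of $Z$.

Let $\mathcal W$ be the group on $\mathbb D$ generated by permutations within blocks and sign changes in rectangular blocks. A mapping $g:\mathbb D\to\mathbb D$ is *symmetric* if it commutes with $\mathcal W$, and a function $\psi$ is *invariant* if $\psi\circ W=\psi$ for all $W\in\mathcal W$. The *spectral operator* of a symmetric $g$ is
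$$G(Uz):=Ug(z)\qquad(U\in\mathcal O,\ z\in\mathbb D).$$
It is well defined, and it is continuous if $g$ is [7]. If $\psi$ is invariant and convex, then $\psi\circ\kappa$ is convex [13].

Appending a zero column to a rectangular block changes neither $\mathbb D$ nor $\mathcal W$, and the old operator is a restriction of the new one. So we assume $m<n$ in all rectangular blocks.

We define a set $\mathcal A\subset\mathbb D$ of unit vectors, and subspaces $\mathbb M_a$ for $a\in\mathcal A$, by the following table. Here $i<j\le m$ in the first two rows and $i\le m$ in the third.

| block | $a$ | $\mathbb M_a$ |
|---|---|---|
| any | $(E_{ii}-E_{jj})/\sqrt2$ | $\mathbb R(E_{ij}+E_{ji})$ |
| rectangular | $(E_{ii}+E_{jj})/\sqrt2$ | $\mathbb R(E_{ij}-E_{ji})$ |
| rectangular | $E_{ii}$ | ${\rm span}\{E_{il}\mid l>m\}$ |

Then $\mathbb M=\mathbb D\oplus\bigoplus_a\mathbb M_a$ orthogonally, and $|\langle a,b\rangle|\le1/\sqrt2$ for $a\ne b$. Write $z_a:=\langle a,z\rangle$. The group $\mathcal W$ contains the reflections $r_az:=z-2z_aa$ and permutes the lines $\mathbb Ra$.

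**Lemma 2.2.** For each unit vector $u\in\mathbb M_a$ there is a linear operator $S$ on $\mathbb M$, of operator norm at most one, such that $e^{tS}\in\mathcal O$ for all $t$ and
$$Sz=z_au\quad(z\in\mathbb D),\qquad Su=-a.$$

**Proof:** Let $S$ vanish on the other blocks. Put $C:=\frac12(E_{ji}-E_{ij})$, of the size that each product requires. For $u=(E_{ij}\pm E_{ji})/\sqrt2$ take $SZ:=\pm CZ-ZC$, and for $-u$ take $-S$. In the third row, $u=e_iv^{\mathbb T}$ for a unit vector $v$ whose first $m$ entries vanish, and we take $SZ:=Z(e_iv^{\mathbb T}-ve_i^{\mathbb T})$. The assertions follow by multiplication. $\Box$

Call $Z$ *regular* if $\kappa(Z)_a\ne0$ for all $a\in\mathcal A$. Near a regular point, the eigenvalues, the singular values and the corresponding vectors can be chosen analytically. Hence $G$ and $\psi\circ\kappa$ are as smooth there as $g$ and $\psi$ are.

**Lemma 2.3.** The pairs $(Z,Z')$ whose segment consists of regular points form an open dense set.

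**Proof:** The set $N$ of nonregular points is closed and semialgebraic. A repeated eigenvalue or singular value has codimension at least two, and a zero singular value has codimension $n-m+1\ge2$. Fix $Z\notin N$. If $[Z,Z']$ meets $N$, then $Z'\in\{Z+t(Y-Z)\mid Y\in N,\ t\in\mathbb R\}$, which has codimension at least one. This proves density. Openness holds because $N$ is closed. $\Box$

## 3 Delta-convexity of spectral operators

We begin with the derivatives at a regular point $z\in\mathbb D$. Put
$$\gamma_a(z):=\frac{\langle a,g(z)\rangle}{z_a},\qquad\Gamma_a^\psi(z):=\frac{\langle a,\nabla\psi(z)\rangle}{z_a}.$$
If $\psi$ is convex and $\psi\circ r_a=\psi$, then $\Gamma^\psi_a\ge0$, because $t\mapsto\psi(z-z_aa+ta)$ is even and convex.

**Lemma 3.1.** Let a symmetric $g$ and an invariant $\psi$ be smooth near a regular $z\in\mathbb D$. Let $d\in\mathbb D$, and let $u$ and $S$ be as in Lemma 2.2. With all derivatives taken at $z$,
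$$G'd=g'd,\qquad G'u=\gamma_au,\tag{5}$$
$$z_aG''(u,\cdot)=SG'-G'S,\tag{6}$$
$$G''(d,d)=g''(d,d),\qquad G''(d,u)=(\gamma_a'd)\,u,\qquad G''(u,u)=\frac{g'a-\gamma_aa}{z_a}.\tag{7}$$
Moreover, for $H=d+\sum_aH_a$ with $H_a\in\mathbb M_a$,
$$(\psi\circ\kappa)''(H,H)=\psi''(d,d)+\sum_a\Gamma_a^\psi\|H_a\|^2.\tag{8}$$

**Proof:** We have $G=g$ on $\mathbb D$ and $G(e^{tS}z)=e^{tS}g(z)$. Differentiating these identities gives (5), and differentiating $G'(e^{tS}z)=e^{tS}G'(z)e^{-tS}$ gives (6). The first two formulas of (7) are the derivatives of (5) along $d$. The third is (6) applied to $u$.

The gradient of $\psi\circ\kappa$ at $z$ is orthogonal to every $Sz=z_au$, so it equals $\nabla\psi(z)$. By invariance, this gradient is near $z$ the spectral operator of $\nabla\psi$. Now (8) follows from (5). $\Box$

The difficulty lies in the mixed terms $G''(d,H_a)$ and $G''(H_a,H_b)$. They can be nonzero even where $g$ and its control function are affine. We introduce one convex function for each kind of mixed term. For an invariant convex $\phi$, define
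$$\phi_a(z):=\int_0^1\phi(T_a^sz)\,ds\quad\text{with}\quad T^s_az:=z-(1-s)z_aa,\qquad\omega(z):=\sum_{\{a,b\}}\rho_{ab}(z).$$
The last sum is over unordered pairs of distinct elements of $\mathcal A$, and $\rho_{ab}(z)$ is the norm of the orthogonal projection of $z$ onto ${\rm span}\{a,b\}$. Both $\sum_a\phi_a$ and $\omega$ are convex and invariant.

**Theorem 3.1.** Let $G$ be the spectral operator of a symmetric mapping $g:\mathbb D\to\mathbb D$.

(i) If $g$ is $L$-Lipschitz and is controlled by an invariant function $\phi$, then $G$ is controlled by $\psi\circ\kappa$, where
$$\psi:=3\phi+\sum_{a\in\mathcal A}\phi_a+6L\omega.$$

(ii) $G$ is DC around $\overline Z$ if and only if $g$ is DC around $\kappa(\overline Z)$. In particular, $G$ is DC on $\mathbb M$ if and only if $g$ is DC on $\mathbb D$.

**Proof:** (i) Convolving $g$ and $\phi$ with the same radial mollifier preserves the hypotheses, and (4) is preserved under pointwise limits. So we may assume that $g$ and $\phi$ are smooth. Polarization of $\|g''(v,v)\|\le\phi''(v,v)$ gives, at every point,
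$$2\|g''(v,w)\|\le\phi''(v,v)+\phi''(w,w).\tag{9}$$
Fix a regular $z\in\mathbb D$ and $H=d+\sum_aH_a$. The point $T_a^0z$ is fixed by $r_a$, so $\langle a,g\rangle$ and $\langle a,\nabla\phi\rangle$ vanish there. Hence
$$\gamma_a(z)=\int_0^1\langle a,g'(T^s_az)a\rangle\,ds,\qquad\Gamma^\phi_a(z)=\int_0^1\phi''(T_a^sz)(a,a)\,ds.\tag{10}$$
In particular $|\gamma_a|\le L$, and by (5) the operator norm of $G'(z)$ is at most $L$.

**Step 1:** the terms $G''(d,H_a)$. By (10),
$$\gamma_a'd=\int_0^1\langle a,g''(T_a^sz)(a,T^s_ad)\rangle\,ds.$$
Apply (9) with $v=\|H_a\|a$ and $w=T_a^sd$, and integrate. Together with (7), this gives
$$2\|G''(d,H_a)\|\le\Gamma_a^\phi\|H_a\|^2+\phi_a''(d,d).\tag{11}$$

**Step 2:** the terms $G''(H_a,H_a)$. The operator $g'(T_a^0z)$ commutes with $r_a$, so $g'(T_a^0z)a=ca$ for some real $c$. Integrating $\|g''(a,a)\|\le\phi''(a,a)$ from $T^0_az$ to $T_a^sz$ yields
$$\|g'(T^s_az)a-ca\|\le|z_a|\Gamma_a^\phi\qquad(0\le s\le1).$$
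By (10), also $|\gamma_a-c|\le|z_a|\Gamma_a^\phi$. Thus (7) implies
$$\|G''(H_a,H_a)\|\le2\Gamma^\phi_a\|H_a\|^2.\tag{12}$$

**Step 3:** the terms $G''(H_a,H_b)$ with $a\ne b$. Since $G''$ is a symmetric bilinear mapping, (6) can be used in either argument. Therefore
$$\|G''(H_a,H_b)\|\le\frac{2L\|H_a\|\|H_b\|}{\max(|z_a|,|z_b|)}\le\frac{6L\|H_a\|\|H_b\|}{\rho_{ab}(z)},$$
where we used $z_a^2+z_b^2\ge(1-|\langle a,b\rangle|)\rho_{ab}^2\ge\frac29\rho_{ab}^2$.

Each $\rho_{ab}$ is smooth near $z$, is invariant under $r_a$, and satisfies $\Gamma_a^{\rho_{ab}}=1/\rho_{ab}$. The remainder $\omega-\sum_{b\ne a}\rho_{ab}$ is convex and invariant under $r_a$. Hence $\Gamma_a^\omega\ge\sum_{b\ne a}1/\rho_{ab}$. Summing over ordered pairs, we get
$$\sum_{a\ne b}\|G''(H_a,H_b)\|\le6L\sum_a\Gamma_a^\omega\|H_a\|^2.\tag{13}$$

**Step 4:** conclusion. Add (11)–(13) to $\|G''(d,d)\|\le\phi''(d,d)$ and compare with (8). This yields
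$$\|G''(H,H)\|\le(\psi\circ\kappa)''(H,H)$$
at $z$, and by equivariance at every regular point. For $\|Y\|\le1$, the continuous function $\langle Y,G\rangle+\psi\circ\kappa$ is therefore convex on every segment of regular points. By Lemma 2.3 it is convex on $\mathbb M$.

(ii) If $G$ is DC around $\overline Z$, then by equivariance it is DC around $\kappa(\overline Z)$, and so is its restriction $g$.

Conversely, suppose that $g$ is DC around $\kappa(\overline Z)$, and hence around each point of $\mathcal W\kappa(\overline Z)$. Choose a smooth invariant function $\chi$ that equals one near this finite set and has compact support in the region where $g$ is locally DC. By Lemma 2.1, the symmetric mapping $\chi g$ is Lipschitz and DC on $\mathbb D$. Averaging a control function over $\mathcal W$ gives an invariant one. By (i), the spectral operator of $\chi g$ is DC, and it agrees with $G$ near $\overline Z$. The global assertion follows from Lemma 2.1(ii). $\Box$

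**Remark 3.1.** Theorem 3.1 covers the projections onto the semidefinite cone, the second-order cone and the spectraplex, as well as singular value thresholding. Parameters can be included as scalar blocks. We do not claim that the dependence of $\psi$ on the dimension is optimal. The next section finds the optimal dependence for $\Pi$.

## 4 Sharp control of $\Pi$ and of the SDCC set

For $\mathbb M=\mathbb S^n$, the sum in (8) equals $\sum_{i\ne j}\Gamma_{ij}H_{ij}^2$, where $\Gamma_{ij}=(\partial_i\psi-\partial_j\psi)/(\lambda_i-\lambda_j)$. The following lemma compares such sums with (3).

**Lemma 4.1.** Suppose that $\Gamma_{ij}\ge0$, and that $c_{ijk}^2\le\Gamma_{ij}\Gamma_{jk}$ whenever $H_{ij}H_{jk}\ne0$. Then the matrix with entries $\sum_jc_{ijk}H_{ij}H_{jk}$ has norm at most $\sum_{i,j}\Gamma_{ij}H_{ij}^2$.

**Proof:** Put $M_{ij}:=\sqrt{\Gamma_{ij}}\,|H_{ij}|$. The matrix is dominated entrywise in absolute value by $M^2$, and $\|M^2\|\le\|M\|^2$. $\Box$

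**Theorem 4.1.** The projection $\Pi$ is controlled on $\mathbb S^n$ by the norm
$$\Phi_n(Z):=2\sqrt n\,\|Z\|_*+\frac2{\sqrt n}\sum_{i,k=1}^n\sqrt{\lambda_i(Z)^2+\lambda_k(Z)^2},$$
and $\Phi_n(Z)\le6\sqrt n\,\|Z\|_*$.

**Proof:** Write $\Phi_n=2\psi\circ\kappa$. Since $\psi$ is an invariant norm, $\Phi_n$ is a norm. The upper bound follows from $\sqrt{s^2+t^2}\le|s|+|t|$.

Let $f(t):=\max(0,t)$, and let $\Lambda={\rm Diag}(\lambda)$ have distinct nonzero diagonal entries. Split $H={\rm Diag}(d)+H^\circ$, where $H^\circ$ has zero diagonal, and put $D_{ik}:=\lambda_id_k-\lambda_kd_i$. By (8),
$$Q:=(\psi\circ\kappa)''(\Lambda)(H,H)=\frac1{\sqrt n}\sum_{i\ne k}\frac{D_{ik}^2}{(\lambda_i^2+\lambda_k^2)^{3/2}}+\sum_{i\ne j}\Gamma_{ij}H_{ij}^2.$$
Here $\Gamma_{ij}=y^{[1]}(\lambda_i,\lambda_j)$ for
$$y(t):=\sqrt n\,{\rm sgn}(t)+\frac2{\sqrt n}\sum_k\frac t{\sqrt{t^2+\lambda_k^2}}.$$
Each summand of $y$ is nondecreasing.

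**Step 1:** lower bounds for $\Gamma_{ij}$. Write $p=|\lambda_i|$, $q=|\lambda_j|$ and $c=|\lambda_k|$. If $\lambda_i\lambda_j<0$, the first summand of $y$ gives
$$\Gamma_{ij}\ge\frac{2\sqrt n}{p+q}.\tag{14}$$
If $\lambda_i\lambda_j>0$, put $\hat p=\sqrt{p^2+c^2}$ and $\hat q=\sqrt{q^2+c^2}$. Then $p\hat q+q\hat p\le2(p+q)(p+c)$, and the summand with index $k$ gives
$$\Gamma_{ij}\ge\frac2{\sqrt n}\,\frac{c^2(p+q)}{(p\hat q+q\hat p)\hat p\hat q}\ge\frac{c^2}{\sqrt n\,(p+c)^2(q+c)}.\tag{15}$$

**Step 2:** we claim that $2(f^{[2]}_{ijk})^2\le\Gamma_{ij}\Gamma_{jk}$ whenever $i\ne j$ and $j\ne k$.

If the three eigenvalues have the same sign, then $f^{[2]}_{ijk}=0$. If the sign of $\lambda_k$ differs from the other two, then $f^{[2]}_{ijk}=\frac c{(p+c)(q+c)}$. The claim follows from (15) for $\Gamma_{ij}$ and (14) for $\Gamma_{jk}$. The case where the sign of $\lambda_i$ differs is symmetric. If the sign of $\lambda_j$ differs, then (14) gives
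$$(f^{[2]}_{ijk})^2=\frac{q^2}{(p+q)^2(q+c)^2}\le\frac1{(p+q)(q+c)}\le\frac14\Gamma_{ij}\Gamma_{jk}.$$

**Step 3:** the second derivative. By (3), $\Pi''(\Lambda)(H,H)=B+\widetilde B$, where
$$B_{ik}=2\sum_jf^{[2]}_{ijk}H^\circ_{ij}H^\circ_{jk},\qquad\widetilde B_{ik}=2H^\circ_{ik}\big(f^{[2]}_{iik}d_i+f^{[2]}_{ikk}d_k\big).$$
Step 2 and Lemma 4.1 give $\|B\|\le\sqrt2\,Q$. The entry $\widetilde B_{ik}$ vanishes unless $\lambda_i\lambda_k<0$, and then
$$|\widetilde B_{ik}|=\frac{2|H_{ik}D_{ik}|}{(p+c)^2}\le\frac1{\sqrt2}\Big[\frac{2\sqrt n\,H_{ik}^2}{p+c}+\frac{D_{ik}^2}{\sqrt n\,(p+c)^3}\Big].$$
Since $\widetilde B$ is symmetric with zero diagonal, $\|\widetilde B\|\le\frac1{\sqrt2}\sum_{i\ne k}|\widetilde B_{ik}|\le\frac12Q$. Therefore
$$\|\Pi''(H,H)\|\le2Q=\Phi_n''(H,H)$$
at $\Lambda$, and hence at every nonsingular regular matrix.

**Step 4:** singular matrices. Let $\|Y\|\le1$. By Lemma 2.3 and continuity, it suffices to prove that $\langle Y,\Pi\rangle+\Phi_n$ is convex on each segment of regular matrices with nonsingular endpoints. Such a segment contains finitely many singular matrices, and Step 3 gives convexity between them.

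At a singular matrix exactly one eigenvalue $\lambda_j(t)$ vanishes. Let $v(t)$ be a smooth unit eigenvector for it. Near that point our function is a smooth function plus
$$\Big(\tfrac12v(t)^{\mathbb T}Yv(t)+2\sqrt n+2\sqrt{2/n}\Big)|\lambda_j(t)|.$$
The factor in parentheses is positive, so the derivative has a nonnegative jump. This proves convexity on the whole segment. $\Box$

For a curve $c$ and nodes $t_0<\dots<t_N$, let $\Delta_lc$ be the difference quotient on $[t_{l-1},t_l]$. Define
$${\rm V}(c):=\sup\sum_l\|\Delta_{l+1}c-\Delta_lc\|,$$
where the supremum is over all choices of nodes. When finite, this is the total variation of the one-sided velocity of $c$. Let ${\rm V}_*$ denote the same quantity in the nuclear norm.

**Corollary 4.1.** If a curve $Z(\cdot)$ in $\mathbb S^n$ is $\ell$-Lipschitz in the nuclear norm, then
$${\rm V}(\Pi\circ Z)\le12\sqrt n\,\ell+(6\sqrt n+1){\rm V}_*(Z).$$

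**Proof:** Let $\delta,\delta'$ be the gaps before and after $t_l$, and put $\alpha=\delta'/(\delta+\delta')$. Every curve $c$ satisfies
$$\alpha c(t_{l-1})+(1-\alpha)c(t_{l+1})-c(t_l)=\tfrac{\delta\delta'}{\delta+\delta'}(\Delta_{l+1}-\Delta_l)c.$$
Apply (4) to $Z(t_{l-1})$ and $Z(t_{l+1})$, and replace their convex combination by $Z(t_l)$ using the Lipschitz continuity of $\Pi$ and $\Phi_n$. This gives
$$\|(\Delta_{l+1}-\Delta_l)(\Pi\circ Z)\|\le(\Delta_{l+1}-\Delta_l)(\Phi_n\circ Z)+(6\sqrt n+1)\|(\Delta_{l+1}-\Delta_l)Z\|_*.$$
The first terms on the right telescope to at most $12\sqrt n\,\ell$. $\Box$

Taking $Z(t)=A+tB$ proves (2), because the variation of the velocity bounds the integral of the norm of its derivative. By [16, Proposition 4.1], the matrix $W=\Pi''(A+tB;B,0)$ gives an element $(W,-W)$ of the corresponding second-order tangent set to $\Omega$. These elements are thus integrable along every line, with a bound that involves no eigenvalue gap.

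**Example 4.1.** Let $n\ge2$ and $N=n-1$. Put $c_k=256^k$ and $\varepsilon_k=c_k/\sqrt N$ for $k=1,\dots,N$, and consider
$$Z(t):=\begin{pmatrix}t&\varepsilon^{\mathbb T}\\ \varepsilon&-{\rm Diag}(c)\end{pmatrix}.$$
The direction of this line has nuclear norm one. For $\mu>0$ set
$$t(\mu):=\mu-\sum_k\frac{\varepsilon_k^2}{\mu+c_k},\qquad v:=\Big(1,\frac{\varepsilon_1}{\mu+c_1},\dots,\frac{\varepsilon_N}{\mu+c_N}\Big)^{\mathbb T}.$$
Then $Z(t(\mu))v=\mu v$ and $t'(\mu)=\|v\|^2\in[1,2]$. By interlacing, $\mu$ is the only positive eigenvalue, so $\Pi(Z(t(\mu)))=\mu vv^{\mathbb T}/\|v\|^2$.

Let $u_k$ be $\sqrt N$ times the $(1,k+1)$ entry of this matrix. It lies between $\frac12\frac{\mu c_k}{\mu+c_k}$ and $\frac{\mu c_k}{\mu+c_k}$. At $\mu=c_k/8$, $c_k$ and $32c_k$ we therefore have $u_k\le c_k/9$, $u_k\ge c_k/4$ and $u_k\le c_k$, respectively. The two successive slopes of $u_k$ with respect to $t$ differ by at least $\frac5{72}-\frac3{124}>\frac1{24}$. Since $32c_k=c_{k+1}/8$, all these nodes fit into one partition. Hence
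$${\rm V}(\Pi\circ Z)\ge N\cdot\frac{\sqrt2}{24\sqrt N}\ge\frac{\sqrt n}{24}.$$
By contrast, ${\rm V}(\Pi(A+\cdot\,B))\le\|B\|_*$ when $A$ and $B$ commute.

To obtain a lower bound for every DC description of $\Omega$, we use the following test.

**Lemma 4.2.** Let $n\ge3$, let $f:J\to\mathbb R$ be continuous, and put $\Theta(Z):=(\mathscr F(Z),Z-\mathscr F(Z))$. Let $\Psi$ be convex on $\{(X,Y)\mid X+Y\in\mathbb S^n_J\}$ and $L$-Lipschitz for the norm $\|X\|_*+\|Y\|_*$. Suppose that, for all $Z,Z'\in\mathbb S^n_J$,
$$\Big\|\frac{\mathscr F(Z)+\mathscr F(Z')}2-\mathscr F\Big(\frac{Z+Z'}2\Big)\Big\|\le\frac{\Psi(\Theta(Z))+\Psi(\Theta(Z'))}2-\Psi\Big(\frac{\Theta(Z)+\Theta(Z')}2\Big).\tag{16}$$
Then, for any distinct $\lambda_1,\dots,\lambda_n\in J$, there are $\xi,\eta\in[-L,L]^n$ such that the numbers
$$\Gamma_{ij}:=\frac{f^{[1]}_{ij}(\xi_i-\xi_j)+(1-f^{[1]}_{ij})(\eta_i-\eta_j)}{\lambda_i-\lambda_j}$$
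satisfy $\Gamma_{ij}\ge0$ and $(f^{[2]}_{ijk})^2\le2\Gamma_{ij}\Gamma_{jk}$ for distinct $i,j,k$. If $\Psi$ depends only on $X+Y$, then $\xi=\eta$.

**Proof:** Averaging $\Psi$ over simultaneous orthogonal conjugations preserves the hypotheses, so we assume that $\Psi$ is invariant under them. Let $\Lambda={\rm Diag}(\lambda)$ and $(X,Y)=\Theta(\Lambda)$. Averaging a subgradient of $\Psi$ at $(X,Y)$ over diagonal sign matrices gives a subgradient $({\rm Diag}(\xi),{\rm Diag}(\eta))$. Its entries lie in $[-L,L]$, and $\xi=\eta$ if $\Psi$ depends only on $X+Y$.

Fix distinct $i,j,k$ and $\alpha,\beta\in\mathbb R$. Let $A$ be the skew matrix with
$$A_{ij}=-A_{ji}=\frac\alpha{\lambda_i-\lambda_j},\qquad A_{jk}=-A_{kj}=\frac\beta{\lambda_j-\lambda_k},$$
and all other entries zero. For $D={\rm Diag}(d)$ put
$$D_t:=\tfrac12\big(e^{tA}De^{-tA}+e^{-tA}De^{tA}\big)=D+\tfrac{t^2}2[A,[A,D]]+O(t^4).$$
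Apply (16) to the matrices $e^{\pm tA}\Lambda e^{\mp tA}$. Invariance and the subgradient inequality give
$$\|X_t-\mathscr F(\Lambda_t)\|\le\langle{\rm Diag}(\xi),X-X_t\rangle+\langle{\rm Diag}(\eta),Y-Y_t\rangle=t^2(\Gamma_{ij}\alpha^2+\Gamma_{jk}\beta^2)+O(t^4).$$

Next, $[A,[A,D]]_{ik}=A_{ij}A_{jk}(d_i-2d_j+d_k)$. Since $\mathscr F(\Lambda_t)$ commutes with $\Lambda_t$ and tends to $\mathscr F(\Lambda)$, we also have $\mathscr F(\Lambda_t)_{ik}=f^{[1]}_{ik}(\Lambda_t)_{ik}+o(t^2)$. The $(i,k)$ entry of $X_t-\mathscr F(\Lambda_t)$ is therefore
$$\tfrac{t^2}2A_{ij}A_{jk}\big[f(\lambda_i)-2f(\lambda_j)+f(\lambda_k)-f^{[1]}_{ik}(\lambda_i-2\lambda_j+\lambda_k)\big]+o(t^2)=t^2\alpha\beta f^{[2]}_{ijk}+o(t^2).$$
Thus $\sqrt2\,|\alpha\beta f^{[2]}_{ijk}|\le\Gamma_{ij}\alpha^2+\Gamma_{jk}\beta^2$ for all $\alpha,\beta$, which is the assertion. $\Box$

**Theorem 4.2.** Let $R(X,Y):=\|X-\Pi(X+Y)\|$.

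(i) The function $R(X,Y)+\Phi_n(X+Y)$ is convex, and $R\le{\rm dist}(\cdot,\Omega)\le\sqrt2\,R$.

(ii) Let $n\ge3$, and let $r\ge R$ be any function that vanishes on $\Omega$. Suppose that $\Psi$ and $r+\Psi$ are convex and that $\Psi$ is $L$-Lipschitz for $\|X\|_*+\|Y\|_*$. Then $L\ge\sqrt n/24$. In particular, every control function of $\Pi$ has Lipschitz constant at least $\sqrt n/24$ in the nuclear norm.

**Proof:** (i) The function is the supremum over $\|W\|\le1$ of $\langle W,X-\Pi(X+Y)\rangle+\Phi_n(X+Y)$, and each of these is convex by Theorem 4.1.

Put $Z=X+Y$. The point $(\Pi(Z),Z-\Pi(Z))\in\Omega$ is at distance $\sqrt2\,R$ from $(X,Y)$. Moreover, $R=\frac12\|X-Y-(2\Pi(Z)-Z)\|$ and $Z\mapsto2\Pi(Z)-Z$ is nonexpansive, so $R$ is $1$-Lipschitz. As $R$ vanishes on $\Omega$, it is at most the distance to $\Omega$.

(ii) Let $M$ be the midpoint of $P,P'\in\Omega$. Then
$$R(M)\le r(M)\le\tfrac12\Psi(P)+\tfrac12\Psi(P')-\Psi(M).$$
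This is (16) for $f(t)=\max(0,t)$. Let $N=\lfloor(n-1)/2\rfloor\ge n/4$. Apply Lemma 4.2 to a spectrum containing $1,2,\dots,2^N$ and $-1,-2,\dots,-2^{N-1}$, where both lists run through powers of two.

For $s=2^l$ with $0\le l<N$, take $(\lambda_i,\lambda_j,\lambda_k)=(2s,s,-s)$. Then
$$f^{[2]}_{ijk}=\frac1{6s},\qquad\Gamma_{ij}=\frac{\xi_i-\xi_j}s,\qquad\Gamma_{jk}\le\frac Ls.$$
Hence $L(\xi_i-\xi_j)\ge1/72$. Summing over $l$ gives $2L^2\ge N/72$, so $L\ge\sqrt n/24$. For a control function $\Phi$ of $\Pi$, take $r=R$ and $\Psi=\Phi(X+Y)$. $\Box$

On diagonal matrices, $\Psi=\frac12\|X+Y\|_*$ already makes $R+\Psi$ convex. The factor $\sqrt n$ is thus caused by noncommutativity.

**Remark 4.1.** The inner product cannot replace $R$ in the error bound at any $(X,Y)\in\Omega$ with both matrices singular. If they have a common unit null vector $v$, the pair $(X+tvv^{\mathbb T},Y-tvv^{\mathbb T})$ has $R=t$ and inner product $-t^2$ for $t>0$.

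Otherwise there are unit vectors $u,v$ with $Xu=\mu u$ and $Yv=-\nu v$, where $\mu,\nu>0$. The matrix $X':=X+\mu[(u+tv)(u+tv)^{\mathbb T}-uu^{\mathbb T}]$ is positive semidefinite, and $\langle X',Y\rangle=-\mu\nu t^2$. But $u^{\mathbb T}X'Yv=-\mu\nu t$, while the matrix product vanishes on $\Omega$. So the distance from $(X',Y)$ to $\Omega$ has order $t$.

## 5 Dimension-free control of Löwner operators

Let $J$ be a bounded open interval and let $f:J\to\mathbb R$ be continuous. Denote by $m_n(f)\in[0,\infty]$ the infimum of the nuclear-norm Lipschitz constants of the control functions of $\mathscr F$ on $\mathbb S^n_J$. Denote by $v(f)\in[0,\infty]$ the infimum of $\sup_J|y|$ over all nondecreasing $y:J\to\mathbb R$ such that
$$f^{[2]}(r,s,t)^2\le y^{[1]}(r,s)\,y^{[1]}(s,t)\qquad\text{for all distinct }r,s,t\in J.\tag{17}$$

**Theorem 5.1.**

(i) If the distribution $f''$ is a finite signed measure $\nu$, then $m_n(f)\le6\sqrt n\,|\nu|(J)$.

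(ii) For every continuous $f$,
$$\tfrac1{\sqrt2}\,v(f)\le\sup_nm_n(f)\le2v(f).$$
If a bounded nondecreasing $y$ satisfies (17) and $b$ is a primitive of $y$, then $2\sum_ib(\lambda_i(Z))$ controls $\mathscr F$ in every dimension.

**Proof:** (i) Up to an affine function, $f(t)=\int_J\max(0,t-s)\,d\nu(s)$. By Theorem 4.1, the function $\int_J\Phi_n(Z-sI)\,d|\nu|(s)$ controls $\mathscr F$.

(ii) Let $y$ be as in the statement. Mollify $f$ and $y$ with the same kernel on a smaller interval. By the Cauchy–Schwarz inequality, (17) is preserved. Since (4) passes to the limit, we may assume that both functions are smooth, and then (17) also holds for coinciding arguments. By (3) and Lemma 4.1,
$$\|\mathscr F''(\Lambda)(H,H)\|\le2\sum_{i,j}y^{[1]}(\lambda_i,\lambda_j)H_{ij}^2.$$
The right side is the second derivative of $2\sum_ib(\lambda_i(\cdot))$. The gradient of this function has spectral norm at most $2\sup|y|$. This proves the last assertion and the upper bound.

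For the lower bound, let $L>\sup_nm_n(f)$, and let $E\subset J$ have $n\ge3$ elements. Take an $L$-Lipschitz control $\Phi$ on $\mathbb S_J^n$ and apply Lemma 4.2 with $\Psi=\Phi(X+Y)$. We obtain a nondecreasing $\xi:E\to[-L,L]$ such that $\sqrt2\,\xi$ satisfies (17) on $E$.

The functions in $[-L,L]^J$ with these properties on $E$ form a nonempty closed set in the product topology. As $E$ varies, these sets have the finite intersection property. By compactness they have a common element, so $v(f)\le\sqrt2\,L$. $\Box$

**Corollary 5.1.** If $f'$ is absolutely continuous and $\int_J|f''|\sqrt{\log(e+|f''|)}<\infty$, then $\sup_nm_n(f)<\infty$. The square root cannot be replaced by any smaller power, even for convex $f$.

**Proof:** Put $u=|f''|$ and $\ell(\tau)=\sqrt{\log(e+\tau)}$. On $[0,\infty)$, the function $\tau\ell(\tau)$ is convex, and $\tau/\ell(\tau)$ has derivative in $(0,1/\ell(\tau)]$. Let $Mu$ be the uncentered Hardy–Littlewood maximal function of $u$, and define
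$$\rho:=u\,\ell(u)+\frac{Mu}{\ell(Mu)}.$$
The weak-type estimate $|\{Mu>\tau\}|\le\frac C\tau\int_{\{u>\tau/2\}}u$, with an absolute constant $C$ [20, Chapter I], gives
$$\int_J\frac{Mu}{\ell(Mu)}\le|J|+\int_1^\infty\frac{|\{Mu>\tau\}|}{\ell(\tau)}\,d\tau\le|J|+2C\int_Ju\,\ell(2u)<\infty.$$
So $\rho$ has a bounded primitive $y$.

Let $I$ be the convex hull of distinct points $r,s,t$, and let $\bar u$ be the mean of $u$ on $I$. Then $|f^{[2]}(r,s,t)|\le\bar u$. The intervals with endpoints $r,s$ and $s,t$ either partition $I$, or one of them equals $I$. Hence the larger of $y^{[1]}(r,s)$ and $y^{[1]}(s,t)$ is at least the mean of $\rho$ on $I$, which is at least $\bar u\,\ell(\bar u)$ by Jensen's inequality. The smaller is at least $\bar u/\ell(\bar u)$, because $Mu\ge\bar u$ on $I$. This proves (17).

For sharpness, let $J=(-\frac12,\frac12)$, and let $f$ be an even convex function with
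$$f'(t)=\frac{{\rm sgn}(t)}{\sqrt{\log(1/|t|)}}.$$
Then $f''\log^\alpha(e+f'')$ is integrable for each $\alpha<\frac12$, and $f^{[2]}(2s,s,-s)\ge f'(s)/(3s)$. If (17) held with $|y|\le L$, we would have
$$L\,(y(2s)-y(s))\ge\frac1{9\log(1/s)}.$$
Summing over $s=2^{-l}$ with $l\ge3$ contradicts the boundedness of $y$. $\Box$

## 6 Application to SDCMPCC and rank optimization problems

Let $q=q_0\circ\kappa$, where $q_0$ is a closed proper convex invariant function on $\mathbb D$ whose proximal mapping is DC. This holds, for example, if $q_0$ is polyhedral. For a parameter $p$ in an open set, consider the generalized equation
$$V\in F(p,X)+\partial q(X),\qquad X\in\mathbb M.\tag{18}$$
Semidefinite complementarity problems and the KKT systems of nonlinear semidefinite programs have this form.

**Theorem 6.1.** Let $F$ be locally DC. Suppose that there are open sets $\mathcal U,\mathcal V$ such that, for each $(p,V)\in\mathcal U$, (18) has exactly one solution $s(p,V)$ in $\mathcal V$. If $s$ is locally Lipschitz, then it is locally DC.

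**Proof:** The proximal mapping $\mathcal P$ of $q$ is the spectral operator of the proximal mapping of $q_0$ [7]. It is DC by Theorem 3.1. Hence
$$T(p,Z):=\big(p,\ F(p,\mathcal P(Z))+Z-\mathcal P(Z)\big)$$
is locally DC. Recall that $X=\mathcal P(Z)$ if and only if $Z-X\in\partial q(X)$. It follows that $T$ maps the open set $\{(p,Z)\mid\mathcal P(Z)\in\mathcal V,\ T(p,Z)\in\mathcal U\}$ bijectively onto $\mathcal U$, with inverse
$$(p,V)\mapsto\big(p,\ s(p,V)+V-F(p,s(p,V))\big).$$
This inverse is locally Lipschitz, so it is locally DC by Lemma 2.1(iii). Composing its second component with $\mathcal P$ gives $s$. $\Box$

For $F\in C^{1,1}$, the hypothesis holds near every strongly regular solution [19]. Strict complementarity is not needed. The theorem is qualitative, and we give no bound on the control function of $s$.

**Corollary 6.1.** Let $\varphi,h,\theta,\zeta$ be $C^{1,1}$, and let $x^*$ be a local minimizer of (1).

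(i) Suppose that $x\mapsto(h(x),\theta(x),\zeta(x))-K\times\Omega$ is metrically subregular at $x^*$ for the origin. Then, for all large $\rho$, the point $x^*$ locally minimizes the DC function
$$\varphi(x)+\rho\big[{\rm dist}(h(x),K)+R(\theta(x),\zeta(x))\big].$$
If $\varphi$ is convex and $h,\theta,\zeta$ are affine, adding $\rho\Phi_n(\theta(x)+\zeta(x))$ makes this function convex.

(ii) Suppose that $x=(p,X)$, that $\theta(x)=X$, and that the complementarity problem in $X$ is strongly regular at $x^*$. Then, near $x^*$, problem (1) is equivalent to
$$\min_p\{\varphi(p,s(p,0))\ \ {\rm s.t.}\ \ h(p,s(p,0))\in K\},$$
whose objective and constraint mappings are DC.

**Proof:** For (i), subregularity and Theorem 4.2(i) bound the distance to the feasible set by a multiple of the bracket. The exact penalty principle [4, Proposition 2.4.3] then gives local minimality. The remaining assertions follow from Theorem 4.2(i) and Lemma 2.1. For (ii), apply Theorem 6.1 with $F=-\zeta$ and with $q$ the indicator function of $\mathbb S^n_+$. $\Box$

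Finally we turn to rank regularization, where the rank is often replaced by a Lipschitz surrogate (see [15]). With the minimax concave penalty [24] and a fixed $a>0$, the problem reads
$$\min_{X\in\mathbb R^{m\times n}}\Big\{\vartheta(X)+\sum_i\int_0^{\sigma_i(X)}\max(0,\tau-t/a)\,dt\Big\},\qquad\tau>0.\tag{19}$$
Each singular value above $a\tau$ contributes the constant $a\tau^2/2$.

**Proposition 6.1.** Let $\vartheta$ be strongly convex with modulus greater than $1/a$, and let $\nabla\vartheta$ be locally DC. Then (19) has a unique solution $X(\tau)$, and $X(\cdot)$ is DC on $(0,\infty)$. On each compact interval its velocity has bounded variation, and a piecewise linear interpolant with $O(\epsilon^{-1/2})$ nodes approximates it uniformly within $\epsilon$.

**Proof:** Let $\mathcal P$ be the proximal mapping of $\|\cdot\|_*$. The penalty equals $\tau\|X\|_*$ minus the Moreau envelope of $\tau\|\cdot\|_*$ with parameter $a$. This envelope has the $(1/a)$-Lipschitz gradient $X/a-\tau\mathcal P(X/(a\tau))$. So (19) is strongly convex, and its optimality condition is (18) with $V=0$, $q=\|\cdot\|_*$ and
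$$F(\tau,X)=\tau^{-1}(\nabla\vartheta(X)-X/a)+\mathcal P(X/(a\tau)).$$
By Theorem 3.1 and Lemma 2.1, $F$ is locally DC. It is strongly monotone in $X$, locally uniformly in $\tau$. Hence (18) has a unique solution, which is locally Lipschitz in $(\tau,V)$. Theorem 6.1 and Lemma 2.1(ii) give a control function $\phi$ of $X(\cdot)$ on $(0,\infty)$.

By (4), the quantity ${\rm V}(X)$ on $[\tau_0,\tau_1]$ is at most $\phi'_-(\tau_1)-\phi'_+(\tau_0)$. Also by (4), the interpolation error on a subinterval $[s,t]$ is at most $(t-s)(\phi'_-(t)-\phi'_+(s))$. Since $\phi'_+$ is monotone, $[\tau_0,\tau_1]$ can be divided into at most $2N$ intervals on each of which both factors are $O(1/N)$. The error is then $O(N^{-2})$. $\Box$

This is the approximation rate of a smooth path, and it requires no assumption on how often the rank of $X(\tau)$ changes.
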